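\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Cyl}{\mathcal C}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\cc}{\mathbf c}
\newcommand{\eps}{\varepsilon}
\newcommand{\dbar}{\bar\partial}
\newcommand{\wrt}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Disk}{Disk}
\DeclareMathOperator{\re}{Re}

\title[Multiband Fourier submatrices]{On the exponential ill-conditioning of multiband Fourier submatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

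\begin{document}

\begin{abstract}
Known exact rates for the ill-conditioning of Fourier submatrices require contiguous columns or contiguous rows, so that the matrix is Vandermonde. We treat submatrices of the $N\times N$ Fourier matrix whose rows and columns are both given by fixed finite unions of intervals, scaled by $N$, and determine the limiting distribution of the exponential rates of their singular values. If the two unions are proper and have different measures, the submatrix has full rank and condition number $e^{\Theta(N)}$ for all large $N$, and for almost every choice of endpoints we identify the exact rate. The rates are given by a variational formula in which the logarithmic potential is replaced by a matrix-valued function that commutes with its own gradient. The results come from the leading asymptotics of multiband principal minors of Toeplitz matrices with exponentially varying symbols.
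\end{abstract}

\maketitle

\section{Introduction}

Let
\[
F=\big(e^{2\pi i jk/N}\big)_{j,k=0}^{N-1}
\]
be the discrete Fourier transform matrix, let $F_{S,T}$ be its submatrix with rows $S$ and columns $T$, and let $\kappa(F_{S,T})=\sigma_1/\sigma_{\min(|S|,|T|)}$ be the condition number of this submatrix. For $|S|\le|T|$, this number measures how stably a signal supported on $S$ can be recovered from its frequencies in $T$. Moitra \cite{Mo} and Barnett \cite{Ba} proved exponential lower bounds on it for contiguous blocks. Shah and Urschel \cite{SU} found the exact rate for square contiguous blocks and a tight upper bound for all submatrices with contiguous columns. They explained these rates through logarithmic potentials.

That explanation depends on contiguity. When $T$ is contiguous, the matrix evaluates polynomials, and the logarithm of the modulus of a polynomial is a potential. Estimates for several clusters of nodes, such as \cite{LL,CLZ}, also assume one band of frequencies. Suppose instead that several objects are observed in several bands. The matrix is then not Vandermonde in either direction. Its minors contain Schur polynomials evaluated on the unit circle, which have no product formula and may vanish. In multiband problems the transition from large to small singular values has been studied closely, beginning with Landau and Widom \cite{LW}; see \cite{GHM} for multiband prolate matrices. For continuous localization operators, Kulikov and Dam Larsen \cite{KL} estimate eigenvalue counts down to exponentially small thresholds, up to constant factors. However, when $S$ and $T$ both consist of several long intervals, we know of no general result giving an exponential rate, or even an upper bound of the form $e^{O(N)}$ on $\kappa(F_{S,T})$.

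Here we develop a potential theory for this setting. A \emph{band set} is a nonempty finite union of bounded intervals $[a,b)$, and $|A|$ denotes its measure. To band sets $A$ and $B$ we associate
\[
S_N=NA\cap\Z,\qquad T_N=NB\cap\Z .
\]
Our first theorem concerns the condition number. The constant $\rho(A,B)$ is defined in \eqref{eq:rho} below.

\begin{theorem}\label{thm:cond}
Let $A,B\subsetneq[0,1)$ be band sets with $|A|\ne|B|$. Then $F_{S_N,T_N}$ has full rank for all large $N$, and
\[
0<\rho(A,B)\le\liminf_{N\to\infty}\frac{\log\kappa(F_{S_N,T_N})}N\le\limsup_{N\to\infty}\frac{\log\kappa(F_{S_N,T_N})}N<\infty .
\]
Furthermore, for any fixed numbers of intervals in $A$ and $B$, and almost every choice of their endpoints,
\[
\lim_{N\to\infty}\frac{\log\kappa(F_{S_N,T_N})}N=\rho(A,B).
\]
\end{theorem}

No arithmetic assumption on $N$ is needed. The square case is different. Let $4\mid N$, let $a\in(1,N/2)$ be odd, and let $S=T=\{0,\dots,a-1\}+\{0,N/2\}$. The set $S$ has $a-1$ odd elements, and some nonzero polynomial $f$ of degree $a-1$ vanishes at the corresponding roots of unity. The coefficients of $f(\zeta)(1-\zeta^{N/2})$ then form a null vector of $F_{S,T}$. For prime $N$, in contrast, all square submatrices are nonsingular by Chebotar\"ev's theorem \cite{SL}.

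We now describe the rate. Write
\[
B=[\beta_1,\beta_2)\cup\dots\cup[\beta_{n-1},\beta_n),\qquad\beta_1<\dots<\beta_n,
\]
and let $\one=(1,\dots,1)^T$ and $\cc=(1,-1,\dots,1,-1)^T$ in $\R^n$. Let $\Cyl=\C/2\pi\Z$ be the cylinder with coordinate $z=x+iy$. We regard $2\pi A$ as a subset of the circle $y=0$, and we let $t\ge0$ be a continuous function on this circle. A locally bounded $H^1_{\rm loc}$ function $u$ from $\Cyl$ to the real symmetric $n\times n$ matrices is \emph{admissible} if
\begin{enumerate}
\item $u$ equals $u_\infty:=-y\diag(\beta_1,\dots,\beta_n)$ for all large $|y|$;
\item $u$ commutes with $\partial_xu$ and $\partial_yu$ almost everywhere;
\item for almost every $x\in2\pi A$ there is a real $\lambda$ such that $\one$ is a combination of eigenvectors of $u(x)$ with eigenvalues at most $\lambda$, and $\cc$ is a combination of eigenvectors with eigenvalues at least $\lambda+2t(x)$.
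\end{enumerate}
In (3), $u(x)$ is the Sobolev trace on the circle. With $|\cdot|$ the Frobenius norm, define
\begin{equation}\label{eq:E}
\E(A,B,t)=\inf_{u\text{ admissible}}\ \frac1{4\pi}\int_\Cyl|\nabla(u-u_\infty)|^2\wrt x\wrt y .
\end{equation}
This energy determines the whole singular value distribution, including in the case $|A|=|B|$. Put $B^{(L)}=B+\{0,1,\dots,L-1\}$.

\begin{theorem}\label{thm:sv}
Let $A,B\subset[0,1)$ be band sets. For each constant $t\ge0$, the limit
\begin{equation}\label{eq:Lambda}
\Lambda_{A,B}(t)=\lim_{L\to\infty}\frac{\E(A,B^{(L)},t)}L=\inf_{L\ge1}\frac{\E(A,B^{(L)},t)}L
\end{equation}
exists. The function $\Lambda_{A,B}$ is convex, and at every $t>0$ where it is differentiable,
\[
\lim_{N\to\infty}\frac1N\,\#\big\{k:\sigma_k(F_{S_N,T_N})\ge e^{-tN}\big\}=\frac12\Lambda_{A,B}'(t).
\]
The same holds if $o(N)$ rows and columns are added or removed. Furthermore, $\frac12\Lambda_{A,B}'(t)\to\min(|A|,|B|)$ as $t\to\infty$.
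\end{theorem}

The rate in Theorem \ref{thm:cond} is the right edge of this distribution,
\begin{equation}\label{eq:rho}
\rho(A,B)=\inf\big\{t>0:\tfrac12\Lambda_{A,B}'(t)=\min(|A|,|B|)\big\}.
\end{equation}
The copies of $B$ in \eqref{eq:Lambda} account for aliasing on the grid. When the rows range continuously over $2\pi A$, one copy suffices. We derive both theorems from this case.

\begin{theorem}\label{thm:toep}
Let $A\subset[0,1)$ and $B\subset\R$ be band sets, let $t\ge0$ be continuous on $\R/2\pi\Z$, and let
\[
G_N=\left(\frac1{2\pi}\int_{2\pi A}e^{i(l-k)x}e^{2Nt(x)}\wrt x\right)_{k,l\in T_N}.
\]
Then $N^{-2}\log\det(I+G_N)\to\E(A,B,t)$ as $N\to\infty$.
\end{theorem}

When $A=[0,1)$, we have $G_N\succeq I$, and $N^{-2}\log\det G_N$ has the same limit. This Toeplitz minor is the Haar average of $|\chi|^2\prod_je^{2Nt(x_j)}$ over the unitary group of order $|T_N|$, where $e^{ix_j}$ are the eigenvalues and $\chi$ is the character with shifted highest weight $T_N$ \cite{BD}. For one band, $|\chi|=1$ and the limit is a classical weighted logarithmic energy \cite{ST}. Guionnet and Ma\"ida \cite{GM} treat Schur polynomials at the scale $N^2$ for positive arguments, where there is no cancellation.

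\begin{remark}
Informally, condition (2) says that the eigenvectors of $u$ can change only where eigenvalues collide. For $n=2$ this leaves a scalar problem for the gap between the eigenvalues. As an example, let $A=[0,1)$ and $B=[0,\beta)$, with $t$ constant. Take
\[
u=-\tfrac12\beta yI+\tfrac12\big(t-\tfrac12\beta|y|\big)(\cc\cc^T-\one\one^T)\qquad\text{for }|y|\le2t/\beta,
\]
and let $u$ return slowly to $u_\infty$ through diagonal matrices. The energy approaches $2t\beta$, in agreement with $\det(I+G_N)=(1+e^{2tN})^{|T_N|}$.
\end{remark}

\begin{remark}
Our formulas are variational. Unlike \cite{SU} in the square contiguous case, we obtain neither a closed form nor the polynomial factor. We also do not know whether the exceptional null set in Theorem \ref{thm:cond} is empty.
\end{remark}

The proof expresses $\log\det(I+G_N)$ as the infimum of a convex functional over Hermitian matrix functions. On real matrix functions this functional is a Dirichlet energy, and the main work is to show that real functions nearly attain the infimum. Several ingredients come from other fields. The kernel we use is integrable in the sense of Its, Izergin, Korepin, and Slavnov \cite{IIKS}; see \cite{BGO} for the $\dbar$ form of their theory. The functional is a version of Donaldson's \cite{Do}, and its relation to determinants goes back to Polyakov and Wiegmann \cite{PW} and Quillen \cite{Qu}. Lemma \ref{lem:dec} is a weak form of asymptotic decoupling for Hitchin's equations \cite{Moc,SS}. Functions satisfying (2) can be viewed as maps into a Euclidean building, and the idea that such maps govern exponential asymptotics in higher rank is due to Katzarkov, Noll, Pandit, and Simpson \cite{KNPS}. We prove the versions that we need. Apart from textbook analysis, we quote only Chebotar\"ev's theorem and the facts about harmonic maps stated at the start of Section \ref{sec:harm}.

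The paper is organized as follows. In Section \ref{sec:metric} we relate Toeplitz minors to Hermitian metrics. In Section \ref{sec:harm} we construct a nearly optimal real metric. We prove Theorem \ref{thm:toep} in Section \ref{sec:toep}, and Theorems \ref{thm:cond} and \ref{thm:sv} in Section \ref{sec:dft}.

\section{Toeplitz minors and Hermitian metrics}\label{sec:metric}

Fix integers $b_1<\dots<b_n$ with $n$ even, and set
\[
T=\Z\cap\big([b_1,b_2)\cup\dots\cup[b_{n-1},b_n)\big),\qquad D=\diag(b_1,\dots,b_n),\qquad Z=\one\cc^T .
\]
Note that $\cc^T\one=0$, so $Z^2=0$. We write $\partial=\frac12(\partial_x-i\partial_y)$ and $\dbar=\frac12(\partial_x+i\partial_y)$, and $\|\cdot\|$ for the operator norm of a matrix. Integrals are with respect to area unless indicated otherwise. For a positive measure $\nu$ on the circle, of finite mass $\|\nu\|$, let
\[
G(\nu)=\Big(\int e^{i(l-k)x}\wrt\nu(x)\Big)_{k,l\in T},\qquad\tau(\nu)=\det(I+G(\nu)).
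\]
Since $G(\nu)\succeq0$,
\begin{equation}\label{eq:scale}
\tau(\nu')\le M^{|T|}\tau(\nu)\qquad\text{whenever }\nu'\le M\nu\text{ and }M\ge1 .
\end{equation}
A real function $\mu\in L^2(\Cyl)$ with compact support in $\{|y|<1\}$ \emph{spreads} $\nu$ if $\int e^{ikz}\mu=\int e^{ikx}\wrt\nu$ for all $k\in\Z$. By the mean value property, we obtain such a function by convolving $\nu$ with a bounded radial probability density of small support.

\subsection{An integrable kernel}

The following matrix function takes the place of the nodal polynomial of a Vandermonde matrix.

\begin{lemma}\label{lem:dbar}
Let $\mu$ be smooth and spread $\nu$. There is a smooth $\Phi:\Cyl\to SL_n(\C)$, converging exponentially fast with all derivatives to constant matrices as $y\to\pm\infty$, such that $\Psi=\Phi e^{izD}$ satisfies
\begin{equation}\label{eq:dbar}
\dbar\Psi=-i\pi\mu\Psi Z .
\end{equation}
For an absolute constant $C$,
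\begin{equation}\label{eq:Phi}
\sup\|\Phi\|\le1+Cn\,(1+|T|\,\|\nu\|)\,e^{2\max|b_j|}\sup|\mu| .
\end{equation}
The functions $\Psi_s$ associated with $(s\mu,s\nu)$ depend smoothly on $s\in[0,1]$, and
\begin{equation}\label{eq:dtau}
\frac{\mathrm d}{\mathrm ds}\log\tau(s\nu)=i\int\mu\,\tr(\Psi_s^{-1}\partial\Psi_s\,Z).
\end{equation}
\end{lemma}

\begin{proof}
Let $f(z)=e^{izD}\one$, $g(z)=e^{-izD}\cc$, and $q(z)=(1-e^{iz})^{-1}$, so that $\dbar q=i\pi\delta_0$. Summing geometric series gives
\[
K(z,\zeta):=\sum_{k\in T}e^{ik(z-\zeta)}=g(\zeta)^Tf(z)\,q(z-\zeta).
\]
The operator $(K\phi)(z)=\int K(z,\zeta)\phi(\zeta)\mu(\zeta)$ maps into the span of the $e^{ikz}$, $k\in T$, and has matrix $G(\nu)$ on this span. Hence $I+K$ is invertible, with determinant $\tau(\nu)$. Put $\tilde f=(I+K)^{-1}f$, entry by entry, and
\[
\Phi(z)=I-\int\tilde f(\zeta)g(\zeta)^Tq(z-\zeta)\mu(\zeta).
\]
Then $\Phi f=f-K\tilde f=\tilde f$, so $\dbar\Phi=-i\pi\mu\Phi fg^T$, which is \eqref{eq:dbar}. The behavior at infinity follows from that of $q$. Since $\tr Z=0$, the function $\det\Phi$ is holomorphic. It is bounded and tends to $1$ as $y\to-\infty$, so it equals $1$.

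We have $\tilde f=f-\sum_{k\in T}\phi_ke^{ikz}$, where $(\phi_k)=(I+G(\nu))^{-1}\big(\int e^{-ikx}f\wrt\nu\big)_k$. Thus $\sum|\phi_k|^2\le n|T|\,\|\nu\|^2$. This gives \eqref{eq:Phi}, because $q$ is integrable over strips of width $2$, uniformly in their position. Smoothness in $s$ is clear from the same formulas.

Finally, fix $w$, and put $\ell^T=\cc^T\Psi(w)^{-1}$ and $r(z)=\ell^T\tilde f(z)q(z-w)$. As $\tilde f=\Psi\one$, we have $\ell^T\tilde f(w)=0$, so $r$ is holomorphic and $r(w)=i\tr(\Psi^{-1}\partial\Psi\,Z)(w)$. The identity
\[
q(z-\zeta)q(\zeta-w)=q(z-w)\big(q(z-\zeta)-q(w-\zeta)\big)
\]
yields
\[
(Kr)(z)=q(z-w)\,\ell^T\big(\Phi(w)-\Phi(z)\big)f(z)=K(z,w)-r(z).
\]
So $r=(I+K)^{-1}K(\cdot,w)$. Applying this to $s\mu$ and computing the trace of $(I+sK)^{-1}K$ gives \eqref{eq:dtau}.
\end{proof}

\subsection{A convex functional}

A \emph{metric} is an $H^1_{\rm loc}$ function $H$ from $\Cyl$ to the positive definite Hermitian $n\times n$ matrices, such that $H$ and $H^{-1}$ are locally bounded and $H$ equals $H_\infty:=e^{-2yD}$ for large $|y|$. We give the positive definite matrices the usual Riemannian structure of nonpositive curvature, with length element and distance
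\[
\tfrac12\big|H^{-1/2}\,\mathrm dH\,H^{-1/2}\big|,\qquad d(H,H')=\tfrac12\big|\log(H^{-1/2}H'H^{-1/2})\big| .
\]
Both are invariant under $H\mapsto g^*Hg$. For a function with positive definite values, $|\nabla H|$ always refers to this structure.

Fix a real orthonormal basis with first vector $\one/\sqrt n$ and last vector $\cc/\sqrt n$. Triangular matrices and diagonal parts will refer to this basis, in which $Z$ is strictly upper triangular. Let $H=R^*R$ be the Cholesky factorization, with $R$ upper triangular, and define
\[
\Gamma=-\mathrm dR\,R^{-1}-2\pi\mu RZR^{-1}\wrt y,\qquad a=\tfrac12(\Gamma_x+i\Gamma_y)=-\dbar R\,R^{-1}-i\pi\mu RZR^{-1}.
\]
With $a_{\rm d}$ the diagonal part of $a$, set
\[
W_\mu(H)=\int\Big(|a|^2+|a_{\rm d}|^2-\tfrac12|D|^2\Big),\qquad\Omega=\partial a+\dbar a^*+[a,a^*].
\]
The Hermitian matrix $\Omega=[\partial-a^*,\dbar+a]$ is the \emph{curvature} of $H$. If it is computed from another factorization $H=R^*R$, it is conjugated by a unitary matrix.

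For real $H$, let $\Theta=\frac12(\Gamma+\Gamma^T)$. Since $\Gamma$ is real and triangular, $|a|^2+|a_{\rm d}|^2=\frac12|\Theta|^2$, and so
\begin{equation}\label{eq:real}
W_\mu(H)=\frac12\int\big(|\Theta|^2-|D|^2\big).
\end{equation}
Where $\mu=0$, we have $|\Theta|=|\nabla H|$. In particular, the integrand of $W_\mu$ has compact support for every metric.

\begin{lemma}\label{lem:convex}
Let $\mu$ and $H$ be smooth. Under a smooth compactly supported variation $\dot H=R^*\sigma R$, we have $\dot W_\mu=\int\tr(\Omega\sigma)$. Furthermore, $\eps\mapsto W_\mu(R^*e^{\eps\sigma}R)$ is convex.
\end{lemma}

\begin{proof}
The matrix $X=\dot RR^{-1}$ is upper triangular with real diagonal, $\sigma=X+X^*$, and $\dot a=-\dbar X-[a,X]$. Integrating by parts,
\[
\dot W_\mu=2\re\int\Big(\tr\big((\dbar a^*+[a,a^*])X\big)+\tr\big(\dbar a_{\rm d}^*\,X_{\rm d}\big)\Big).
\]
The last trace has the same real part as $\tr(\partial a_{\rm d}\,X_{\rm d})=\tr(\partial a\,X)$. This proves the first claim.

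For the second, use the factorization given by $e^{\eps\sigma/2}R$, and let $\nabla'=\partial-[a^*,\cdot\,]$ and $\nabla''=\dbar+[a,\cdot\,]$. Then $\dot a=-\frac12\nabla''\sigma$ and $\dot\Omega=-\frac12(\nabla'\nabla''+\nabla''\nabla')\sigma$. Hence $\ddot W_\mu=\int|\nabla''\sigma|^2\ge0$.
\end{proof}

If $H$ is continuous and piecewise smooth, let $\|\Omega\|_1$ denote the integral of $|\Omega|$ over the smooth pieces, plus the integral of the norm of the jump of $a$ along the curves between them.

\begin{proposition}\label{prop:var}
If $\mu$ spreads $\nu$, then $2\pi\log\tau(\nu)\le W_\mu(H)$ for every metric $H$. If, in addition, $\mu$ is smooth and $H$ is continuous and piecewise smooth, then
\begin{equation}\label{eq:reverse}
W_\mu(H)\le2\pi\log\tau(\nu)+C_n\|\Omega\|_1\big(\sup d(H,H_\infty)+\log\sup\|\Phi\|\big),
\end{equation}
where $C_n$ depends only on $n$.
\end{proposition}

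\begin{proof}
First let $\mu$ be smooth. Write $\Psi^*\Psi=R^*R$, so that $\Psi=QR$ with $Q$ unitary. By \eqref{eq:dbar}, $a=Q^{-1}\dbar Q$. Thus $\Psi^*\Psi$ has zero curvature, and
\begin{equation}\label{eq:astar}
a^*=-Q^{-1}\partial Q=-R\Psi^{-1}\partial\Psi R^{-1}+\partial R\,R^{-1}.
\end{equation}
Take a smooth compactly supported $\chi:\R\to[0,1]$ equal to $1$ on $[-1,1]$. For $j\ge1$, define the metrics
\[
H_{s,j}=(e^{izD})^*\big(I+\chi(y/j)(\Phi_s^*\Phi_s-I)\big)e^{izD}.
\]
They equal $\Psi_s^*\Psi_s$ for $|y|\le j$. Outside this region, the holomorphic factor $e^{izD}$ does not affect the curvature, which is therefore $O(j^{-2})$ and supported on a set of area $O(j)$. So $\|\Omega\|_1=O(1/j)$, uniformly in $s$.

We differentiate $W_{s\mu}(H_{s,j})$ in $s$. By Lemma \ref{lem:convex}, the variation of the metric contributes $O(1/j)$. The variation of $s\mu$ changes $a$ by the strictly upper triangular matrix $-i\pi\mu RZR^{-1}$, whose product with $\partial R\,R^{-1}$ has trace zero. By \eqref{eq:astar} and \eqref{eq:dtau}, its contribution is
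\[
2\re\int\tr\big(a^*(-i\pi\mu RZR^{-1})\big)=2\pi\frac{\mathrm d}{\mathrm ds}\log\tau(s\nu).
\]
Since $W_0(H_\infty)=0$, it follows that $W_\mu(H_{1,j})\to2\pi\log\tau(\nu)$ as $j\to\infty$. Also, $\det\Phi=1$ gives $d(H_{1,j},H_\infty)\le n^{3/2}\log\sup\|\Phi\|$.

Any two smooth metrics are related by $H'=R^*e^\sigma R$, with $|\sigma|=2d(H,H')$. By Lemma \ref{lem:convex},
\begin{equation}\label{eq:tangent}
W_\mu(H')\ge W_\mu(H)-C\|\Omega\|_1\sup d(H,H'),
\end{equation}
where $\Omega$ is the curvature of $H$. This remains true for continuous piecewise smooth metrics. Indeed, convexity persists under approximation, and the integration by parts produces line integrals bounded by $C|\sigma|$ times the jump of $a$. Applying \eqref{eq:tangent} to $H$ and $H_{1,j}$ in both orders, and letting $j\to\infty$, gives both inequalities for such metrics.

For general $H$ and $\mu$, mollify $H$, and convolve $\mu$ with a radial mollifier. The new $\mu$ still spreads $\nu$, and $a$ converges in $L^2$. So the first inequality passes to the limit.
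\end{proof}

\subsection{An upper bound from real metrics}

For a real positive definite matrix $H$, let
\[
p(H)=\log|RZR^{-1}|=\tfrac12\log\big(\one^TH\one\cdot\cc^TH^{-1}\cc\big).
\]
This function is $2$-Lipschitz for $d$. It is unchanged under $H\mapsto g^THg$ for $g=I+\gamma Z$, $\gamma\in\R$. It follows that $|\nabla p(H)|\le2|\Theta|$ for every real metric. Where $p(H)$ is very negative, the term containing $\mu$ is negligible, and this gives the following bound.

\begin{lemma}\label{lem:upper}
Let $H$ be a real metric, $\nu=\sum_i\nu_i\delta_{x_i}$ a finite sum, and $0<w\le\frac12$. Suppose that, for each $i$, we have $p(H)\le-P_i$ almost everywhere on at least one of the intervals $[x_i-w,x_i]$ and $[x_i,x_i+w]$. Set
\[
E=\int_{|y|\le1}|\nabla H|^2,\qquad E_i=\int_{\Disk(x_i,w)}|\nabla H|^2,\qquad\xi=\frac{4\pi}w\sum_i\nu_i\,e^{15\sqrt{E_i}-P_i}.
\]
Then $2\pi\log\tau(\nu)\le W_0(H)+\xi\sqrt E+\xi^2$.
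\end{lemma}

\begin{proof}
The integral of $|\nabla p(H)|$ over $\Disk(x_i,w)$ is at most $2w\sqrt{\pi E_i}$. So, for a set of radii $r\in[w/2,w]$ of measure at least $w/4$, the oscillation of $p(H)$ on the circle $|z-x_i|=r$ is at most $8\sqrt{\pi E_i}\le15\sqrt{E_i}$. Each such circle meets the given interval. Hence $p(H)\le15\sqrt{E_i}-P_i$ on almost all of them.

Let $\mu_i$ be the uniform probability density on the union of these circles. It is radial, and $\|\mu_i\|_{L^2}\le2/w$. Thus $\mu=\sum\nu_i\mu_i$ spreads $\nu$, and $2\pi\|\mu e^{p(H)}\|_{L^2}\le\xi$. The term containing $\mu$ therefore changes $\Theta$ by at most $\xi$ in $L^2$. Now apply \eqref{eq:real} and Proposition \ref{prop:var}.
\end{proof}

\section{Harmonic metrics and curvature estimates}\label{sec:harm}

To use \eqref{eq:reverse}, we need a real metric whose total curvature is a small multiple of $N$. We obtain it by solving a Dirichlet problem. All metrics in this section are real.

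On a region where $\mu$ is smooth and $\partial_x\mu=0$, the connection $\mathrm d-2\pi\mu Z\wrt y$ is flat. It has local parallel frames $g=I+(2\pi\int\mu\wrt y)Z$, and $|\Theta|=|\nabla(g^THg)|$. The metric $H$ is \emph{harmonic} on this region if the local maps $g^THg$ are harmonic maps. We use the following standard facts.
\begin{enumerate}
\item[(H1)] On a flat bundle over a compact connected surface with nonempty smooth boundary, any smooth boundary data extend uniquely to a harmonic metric, smooth up to the boundary. See \cite{Ha} for maps and \cite[Proposition 3.3]{WZ} for bundles. By uniqueness, real data give a real solution.
\item[(H2)] If $H$ is harmonic and $H'$ is smooth with tension field $\mathcal T$, then $\Delta d(H,H')\ge-|\mathcal T|$ wherever $H\ne H'$. This follows from the convexity of $d$; see \cite{SY}.
\item[(H3)] Let $\D=\mathrm d+[\Gamma-\Theta,\cdot\,]$. A harmonic metric satisfies Hitchin's equations \cite{Hi},
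\[
\D_x\Theta_y=\D_y\Theta_x,\qquad\D_x\Theta_x+\D_y\Theta_y=0,
\]
and the curvature of the connection $\mathrm d+\Gamma-\Theta$ is $-[\Theta_x,\Theta_y]\wrt x\wedge\mathrm dy$.
\end{enumerate}
Put $\theta=\frac12(\Theta_x-i\Theta_y)$. Then (H3) gives $\D_{\bar z}\theta=0$, $\Omega=-2[\theta,\theta^*]$, and $\D_{\bar z}\D_z\theta=[[\theta,\theta^*],\theta]$. Consequently,
\begin{equation}\label{eq:bochner}
\partial\dbar|\theta|^2=|\D_z\theta|^2+\tfrac14|\Omega|^2 .
\end{equation}

\subsection{The curvature of a harmonic metric}

If $\theta=O(N)$, then \eqref{eq:bochner} gives $\Omega=O(N)$ in $L^2_{\rm loc}$. We need slightly more.

\begin{lemma}\label{lem:dec}
Let $n$ be fixed. If a sequence of harmonic metrics on a fixed disk satisfies $\sup|\Theta|=O(N)$, then $\Omega/N\to0$ in measure.
\end{lemma}

\begin{proof}
We may pass to subsequences freely. Let $\vartheta=\theta/N$. Since $\Omega=O(N)$ in $L^2_{\rm loc}$, we may assume that $[\vartheta,\vartheta^*]\to0$ almost everywhere. The functions $\tr\vartheta^k$ are holomorphic and bounded, so we may assume that they converge locally uniformly. Off a discrete set, the roots of the limiting characteristic polynomial are locally holomorphic functions $\lambda_1,\dots,\lambda_n$, any two of which are either identical or nowhere equal. We work on a disk where this holds.

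For almost every $z$, every limit point of $\vartheta(z)$ is normal with eigenvalues $\lambda_i(z)$. Therefore, for every polynomial $P$,
\[
|P(\vartheta)|^2\to\sum_i|P(\lambda_i)|^2,\qquad\tr\big(P(\vartheta)\D_z\vartheta\big)\to\sum_iP(\lambda_i)\lambda_i'
\]
at $z$. The second limit uses $\partial\tr\vartheta^k=k\tr(\vartheta^{k-1}\D_z\vartheta)$. Choose $P$ with $P(\lambda_i(z))=\overline{\lambda_i'(z)}$. By Cauchy--Schwarz,
\[
\liminf|\D_z\vartheta|^2\ge\sum_i|\lambda_i'|^2\qquad\text{almost everywhere.}
\]
On the other hand, $|\vartheta|^2\to\sum|\lambda_i|^2$ in $L^1$. So \eqref{eq:bochner} gives, for every test function $\chi\ge0$,
\[
\int\chi\Big(|\D_z\vartheta|^2+\frac{|\Omega|^2}{4N^2}\Big)\to\int\chi\sum_i|\lambda_i'|^2 .
\]
By Fatou's lemma, $\int\chi|\Omega|^2/N^2\to0$.
\end{proof}

\subsection{A nearly optimal real metric}

Let $A$, $B$, and $t$ be as in Theorem \ref{thm:toep}, and take $b_j=\lceil N\beta_j\rceil$, so that $T=T_N$. We use three parameters: a height $Y\ge2$, a small mesh $h$, and a radius $\eta<h/16$. In the rest of this section, $C$ depends only on $A$, $B$, and $t$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ and may also depend on $Y$, $h$, and $\eta$.

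Divide each component of $2\pi A$ into an even number of arcs with lengths in $[h/2,h]$, and let $x_1,\dots,x_m$ be all the endpoints. For small $h$, these points are at least $h/2$ apart. On each arc, let $\gamma$ be the constant $e^{2N\min t}$, with the minimum taken over that arc, multiplied alternately by $1$ and $2$. Put $\gamma=0$ off $2\pi A$. Let $\gamma_k$ be the larger of the two one-sided values of $\gamma$ at $x_k$. For large $N$,
\begin{equation}\label{eq:jump}
\text{the jump of $\gamma$ at $x_k$ has absolute value at least }\gamma_k/2 .
\end{equation}
These artificial jumps will enforce condition (3).

Let $\nu=\gamma\wrt x/2\pi$, and let $\mu$ be its convolution with a smooth radial probability density supported in $\Disk(0,\eta/2)$. Then $\partial_x\mu=0$ on
\[
\Sigma=\{|y|\le Y\}\setminus\bigcup_k\{|z-x_k|<\eta\}.
\]

\begin{lemma}\label{lem:near}
For every $Y\ge2$ and small $h$, there is $\eta\in(0,h/16)$ such that the following holds for all large $N$. There is a continuous, piecewise smooth, real metric $H$, equal to $H_\infty$ for $|y|\ge Y$, with
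\[
\sup d(H,H_\infty)\le CN,\qquad W_\mu(H)\le2\pi\log\tau(\nu)+\frac{CN^2}Y .
\]
\end{lemma}

\begin{proof}
Choose $\eta$ so small that $m/\log(h/4\eta)\le1/Y$. Let $t_1=1+\max t$, and consider the constant matrix
\[
H_0=\exp\big(2Nt_1(\cc\cc^T-\one\one^T)/n\big),\qquad p(H_0)=\log n-2Nt_1 .
\]
For $H_0$, the form $\Gamma$ and its derivatives are $O(e^{-2N})$. So are its curvature and its tension field. Define $H=H_0$ on the disks $|z-x_k|\le\eta$ and $H=H_\infty$ for $|y|\ge Y$. On $\Sigma$, let $H$ be the harmonic extension given by (H1). Put $M=N^{-1}\sup d(H,H_\infty)$.

\emph{Step 1: the boundary.} By (H2), $\Delta d(H,H_0)\ge-1$ on $\Sigma$ wherever $H\ne H_0$. The boundary values of $d(H,H_0)$ are $O(N)$, so $M=O(1)$ by the maximum principle. On the annulus $\eta\le r=|z-x_k|\le h/4$, the same principle gives
\[
d(H,H_0)\le(M+C)N\frac{\log(r/\eta)}{\log(h/4\eta)}+O(r-\eta).
\]
On $1\le|y|\le Y$, both $H$ and $H_\infty$ are harmonic, and so
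\[
d(H,H_\infty)\le MN\frac{Y-|y|}{Y-1}.
\]
These inequalities bound the jumps of the normal derivative of $H$ across $\partial\Sigma$. The tangential derivative does not jump. Hence $|\Theta|=O(N)$ on $\partial\Sigma$, and the integral of the jump of $a$ along $\partial\Sigma$ is at most
\begin{equation}\label{eq:bdry}
C(M+1)N\Big(\frac m{\log(h/4\eta)}+\frac1Y\Big)+O(1)\le\frac{C(M+1)N}Y+O(1).
\end{equation}

\emph{Step 2: the interior.} By \eqref{eq:bochner}, $|\Theta|^2=4|\theta|^2$ is subharmonic, so $|\Theta|=O(N)$ on $\Sigma$. Let the subscripts $\rm t$ and $\rm n$ denote the tangential and outward normal directions on $\partial\Sigma$. By (H3),
\[
\tfrac12\partial_{\rm n}|\Theta|^2=\langle\Theta_{\rm t},\D_{\rm t}\Theta_{\rm n}\rangle-\langle\Theta_{\rm n},\D_{\rm t}\Theta_{\rm t}\rangle+O(|\Theta|^2),
\]
where the last term comes from the curvature of $\partial\Sigma$. We integrate the first term by parts along $\partial\Sigma$. The quantity $\D_{\rm t}\Theta_{\rm t}$ depends only on the boundary data, and it is $O(1)$. Thus $\int_\Sigma\Delta|\Theta|^2=O(N^2)$, and \eqref{eq:bochner} shows that $\Omega/N$ is bounded in $L^2(\Sigma)$. Together with Lemma \ref{lem:dec}, this gives
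\begin{equation}\label{eq:small}
\|\Omega\|_{L^{3/2}(\Sigma)}=o(N).
\end{equation}

\emph{Step 3: a uniform bound on $M$.} By \eqref{eq:Phi} and $\det\Phi=1$, we have $\|\Phi^{\pm1}\|\le e^{CN}$ for large $N$. Let $v_0$ be a constant unit vector, and put $v=R\Psi^{-1}v_0$. Then $(\dbar+a)v=0$, so
\[
\partial\dbar|v|^2=|(\partial-a^*)v|^2-v^*\Omega v,\qquad\text{and hence}\qquad\partial\dbar\log|v|^2\ge-|\Omega| .
\]
On $\partial\Sigma$, we have $\log|v|\le CN$. The Green function of $\Sigma$ is bounded in $L^3$, uniformly in its pole. So \eqref{eq:small} gives $\log|v|\le CN+o(N)$ on $\Sigma$, uniformly in $v_0$. It follows that $H\preceq e^{CN}H_\infty$ for large $N$.

Taking traces in (H3) shows that $\log\det(HH_\infty^{-1})$ is harmonic on $\Sigma$. It is at least $-CN$ on $\partial\Sigma$, and hence on $\Sigma$. Therefore $H\succeq e^{-CN}H_\infty$ as well, and $M\le C$.

Now \eqref{eq:bdry} and \eqref{eq:small} give $\|\Omega\|_1\le CN/Y$ for large $N$. The result follows from \eqref{eq:reverse}.
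\end{proof}

Next we show that this metric nearly satisfies the constraint on $2\pi A$, and that it changes little across the support of $\mu$.

\begin{lemma}\label{lem:obst}
There is a function $\eps(h)$, tending to $0$ as $h\to0$, such that for large $N$ the metric of Lemma \ref{lem:near} satisfies
\[
\int_{2\pi A}\big(p(H(x+i\eta))+2Nt(x)\big)_+^2\wrt x+\int_0^{2\pi}d\big(H(x+i\eta),H(x-i\eta)\big)^2\wrt x\le\eps(h)N^2 .
\]
\end{lemma}

\begin{proof}
For each $x$, the triangle inequality gives
\[
\int_1^Y\big(|\Theta|^2-|D|^2\big)\wrt y\ge2|D|\int_1^Y\big(|\Theta|-|D|\big)\wrt y\ge-2|D|\,d(H,H_\infty)(x+i)\ge-CN^2,
\]
and the same holds below the circle. Since $W_\mu(H)\le CN^2$, we obtain $\int_{|y|\le1}|\Theta|^2\le CN^2$. Let $E_k$ be the integral of $|\Theta|^2$ over the square $|x-x_k|\le h$, $|y|\le h$. These squares have bounded overlap, so $\sum E_k\le CN^2$.

For $g=I+sZ$ with $s\ne0$, the singular values of $RgR^{-1}$ other than $1$ are $\varsigma^{\pm1}$, where $\varsigma-\varsigma^{-1}=|s|e^{p(H)}$. Therefore
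\begin{equation}\label{eq:disp}
p(H)+\log|s|\le d(H,g^THg)\le\sqrt2\log\big(1+|s|e^{p(H)}\big).
\end{equation}
Consider a circle of radius $r\in[h/8,h/4]$ about $x_k$. By \eqref{eq:jump}, parallel transport around it is $I+sZ$ with $|s|\ge\gamma_k/2$. At any point of the circle, this transport moves $H$ by at most the integral of $|\Theta|$ along the circle. By \eqref{eq:disp}, that integral bounds
\[
q_k:=\big(p(H)+\log(\gamma_k/2)\big)_+
\]
on the circle. So the mean of $q_k$ over the annulus $h/8\le|z-x_k|\le h/4$ is at most $C\sqrt{E_k}$. Since $|\nabla q_k|\le2|\Theta|$, the Poincar\'e and trace inequalities on the square give
\begin{equation}\label{eq:trace}
\sum_k\int_{|x-x_k|\le h}q_k(x+i\eta)^2\wrt x\le Ch\sum_kE_k\le ChN^2 .
\end{equation}
Together with the uniform continuity of $t$, this bounds the first integral.

Parallel transport from $x-i\eta$ to $x+i\eta$ is $I+s(x)Z$, where $s(x)=2\pi\int\mu(x+iy)\wrt y$. If $s(x)\ne0$ and $x_k$ is the division point nearest to $x$, then $|x-x_k|\le h$ and $0<s(x)\le\gamma_k$. By \eqref{eq:disp},
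\[
d\big(H(x+i\eta),H(x-i\eta)\big)\le\int_{-\eta}^\eta|\Theta|\wrt y+\sqrt2\,\big(q_k(x+i\eta)+\log3\big),
\]
and the last term is absent if $s(x)=0$. By Cauchy--Schwarz and \eqref{eq:trace}, the second integral is at most $ChN^2+C$.
\end{proof}

\section{Proof of Theorem \ref{thm:toep}}\label{sec:toep}

Two monotonicity properties connect real metrics with admissible functions. First, let $u$ be a real symmetric matrix function with eigenvalues $u_i$. Differentiating the exponential in an eigenbasis at a given point, we find
\begin{equation}\label{eq:sinh}
\frac{|\nabla e^{2\lambda u}|^2}{\lambda^2}=\sum_{i,j}|(\nabla u)_{ij}|^2\left(\frac{\sinh\lambda(u_i-u_j)}{\lambda(u_i-u_j)}\right)^2,
\end{equation}
where the quotient is $1$ if $u_i=u_j$. This is nondecreasing in $\lambda>0$ and at least $|\nabla u|^2$. It equals $|\nabla u|^2$ if $u$ commutes with $\nabla u$, and it tends to infinity with $\lambda$ otherwise.

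Second, $\lambda\mapsto p(e^{2\lambda u})$ is convex, being a sum of logarithms of positive exponential sums. It equals $\log n$ at $\lambda=0$. Hence
\begin{equation}\label{eq:pinf}
\frac{p(e^{2\lambda u})-\log n}\lambda\nearrow p_\infty(u)\qquad\text{as }\lambda\to\infty .
\end{equation}
Here $p_\infty(u)$ is the largest eigenvalue occurring in the expansion of $\one$, minus the smallest eigenvalue occurring in the expansion of $\cc$. Condition (3) says exactly that $p_\infty(u)\le-2t$ almost everywhere on $2\pi A$.

We prove the upper bound for general measures, since we also need it on a grid.

\begin{lemma}\label{lem:limsup}
In the setting of Theorem \ref{thm:toep}, let $\nu_N$ be positive measures on $2\pi A$ with $\int e^{-2Nt}\wrt\nu_N\le1$. Then, with $T=T_N$,
\[
\limsup_{N\to\infty}N^{-2}\log\tau(\nu_N)\le\E(A,B,t).
\]
\end{lemma}

\begin{proof}
By weak approximation for each $N$, we may assume that $\nu_N$ has finite support. Let $u$ be admissible and equal to $u_\infty$ for $|y|\ge Y\ge1$. Put $H=e^{2Nu}$ for $|y|\le Y$. For $|y|\ge Y$, put $H=e^{-2yD(y)}$, where $D(y)$ moves linearly from $N\diag(\beta_j)$ at $|y|=Y$ to $D$ at $|y|=Y+1$, and is constant afterwards. Since $b_j=N\beta_j+O(1)$ and $u-u_\infty$ has compact support, \eqref{eq:sinh} gives
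\[
W_0(H)=\frac{N^2}2\int\big(|\nabla u|^2-|\nabla u_\infty|^2\big)+O(N)=\frac{N^2}2\int|\nabla(u-u_\infty)|^2+O(N).
\]
By \eqref{eq:pinf}, $p(H)\le\log n-2Nt$ almost everywhere on $2\pi A$.

Given $\eps>0$, choose $w\le\frac12$ smaller than half the length of each arc of $2\pi A$. Take it so small that $t$ varies by at most $\eps$ over distance $w$, and that $|\nabla u|^2$ has integral at most $\eps^2$ over every disk of radius $w$ centered on the circle. Apply Lemma \ref{lem:upper} to $e^{-18\eps N}\nu_N$, with $P_i=2N(t(x_i)-\eps)-\log n$. We have $E_i\le\eps^2N^2$, $E=O(N^2)$, and $\xi=O(e^{-\eps N})$. By \eqref{eq:scale},
\[
\limsup N^{-2}\log\tau(\nu_N)\le\frac1{4\pi}\int|\nabla(u-u_\infty)|^2+18\eps|B| .
\]
Let $\eps\to0$ and take the infimum over $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:toep}]
Lemma \ref{lem:limsup} gives the upper bound. Let $\ell$ be the lower limit of $N^{-2}\log\det(I+G_N)$, and pass to a subsequence along which it is the limit. Fix $Y\ge2$. Let $h=h_N$ tend to zero so slowly that Lemmas \ref{lem:near} and \ref{lem:obst} apply, and let $H_N$ and $\eta_N$ be the resulting metrics and radii. Since $\gamma\le2e^{2Nt}$, \eqref{eq:scale} gives
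\[
\limsup N^{-2}W_\mu(H_N)\le2\pi\ell+C/Y .
\]
We delete the strip $|y|<\eta_N$ and define
\[
u_N(z)=\frac1{2N}\log H_N(z\pm i\eta_N)\qquad\text{for }\pm y>0 .
\]
These functions are uniformly bounded for $|y|\le Y+1$, and they converge to $u_\infty$ for $|y|\ge Y$. By \eqref{eq:real} and the monotonicity of \eqref{eq:sinh}, for each fixed $\lambda>0$,
\begin{equation}\label{eq:lim}
\limsup_{N\to\infty}\int_{0<|y|<Y+1}\left(\frac{|\nabla e^{2\lambda u_N}|^2}{\lambda^2}-|\nabla u_\infty|^2\right)\le4\pi\ell+\frac CY .
\end{equation}
In particular, $u_N$ is bounded in $H^1$ on each half of $\{|y|<Y+1\}$. Along a subsequence, $u_N$ converges to a function $u$ weakly in $H^1$ and almost everywhere, and its two traces on the circle converge almost everywhere.

By \eqref{eq:sinh}, the map $\frac12\log$ does not increase distances. So the second integral in Lemma \ref{lem:obst} shows that the two traces of $u$ agree. Thus $u\in H^1_{\rm loc}(\Cyl)$, and (1) holds.

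For each $\lambda$, the right side of \eqref{eq:sinh} is a positive quadratic form in $\nabla u$ that depends continuously on $u$. By lower semicontinuity, \eqref{eq:lim} holds with $u$ in place of $u_N$. Letting $\lambda\to\infty$ proves (2), together with
\[
\frac1{4\pi}\int|\nabla(u-u_\infty)|^2\le\ell+\frac CY .
\]
Finally, for $\lambda\le N$, \eqref{eq:pinf} shows that the upper trace of $u_N$ satisfies
\[
\frac{p(e^{2\lambda u_N(x)})-\log n}\lambda\le\frac{p(H_N(x+i\eta_N))-\log n}N .
\]
By the first integral in Lemma \ref{lem:obst}, $\lambda^{-1}(p(e^{2\lambda u})-\log n)\le-2t$ almost everywhere on $2\pi A$. Letting $\lambda\to\infty$ proves (3). So $u$ is admissible and $\E(A,B,t)\le\ell+C/Y$. Since $Y$ is arbitrary, the proof is complete.
\end{proof}

\section{Proofs of Theorems \ref{thm:cond} and \ref{thm:sv}}\label{sec:dft}

From now on, $t\ge0$ is constant, $A,B\subset[0,1)$, and $C$ denotes an absolute constant. Let $U=F/\sqrt N$, and set
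\[
\Lambda_N(t)=\frac1{N^2}\log\det\big(I+e^{2tN}U_{S_N,T_N}^*U_{S_N,T_N}\big).
\]
Adding one row or column multiplies this determinant by a factor between $1$ and $1+e^{2tN}$. In particular, changing $o(N)$ rows and columns changes $\Lambda_N(t)$ by $o(1)$.

\subsection{From the circle to the grid}

Let $S,T\subset\{0,\dots,N-1\}$ and $\phi\in\R$. Let $V_L(S,T)$ be the matrix $(NL)^{-1/2}(e^{ikx})$ whose rows and columns are indexed by
\[
x=\frac{2\pi}N\Big(j+\frac lL\Big)+\phi,\qquad k=k_0+Nl',\qquad j\in S,\quad k_0\in T,\quad0\le l,l'<L .
\]
We have
\[
e^{ikx}=e^{2\pi ijk_0/N}\,e^{2\pi ilk_0/(NL)}\,e^{2\pi ill'/L}\,e^{ik\phi}.
\]
After we remove the last factor and apply a unitary Fourier transform in $l'$, the matrix is block diagonal. Each block is $U_{S,T}$ times a diagonal unitary matrix. Hence
\begin{equation}\label{eq:copies}
\det\big(I+sV_L(S,T)^*V_L(S,T)\big)=\det\big(I+sU_{S,T}^*U_{S,T}\big)^L\qquad(s\ge0).
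\end{equation}
The left side is $\tau(\nu)$ for the frequencies $T+N\{0,\dots,L-1\}$ and the measure $\nu$ with mass $s/(NL)$ at each node.

\begin{lemma}\label{lem:grid}
If $A$ consists of $r$ intervals, then for every $L\ge1$,
\[
\limsup_{N\to\infty}\Lambda_N(t)\le\frac{\E(A,B^{(L)},t)}L\le\liminf_{N\to\infty}\Lambda_N(t)+\frac{Cr(1+t)^2}{L^{1/3}} .
\]
\end{lemma}

\begin{proof}
Take $\phi=0$. After we delete at most $r$ elements of $S_N$, all nodes lie in $2\pi A$. The first inequality then follows from \eqref{eq:copies} and Lemma \ref{lem:limsup}.

For the second, let $\delta=L^{-1/3}$, $m=2\lceil4tL^{2/3}\rceil$, and $M=(L+m)N$. The trigonometric polynomial
\[
\psi(x)=\cos^{mN}(x/2)\sum_{-mN/2\le k<LN+mN/2}e^{ikx}
\]
has coefficients equal to $1$ on $[0,LN)$ and to $0$ outside $[-mN,M)$. So every $f$ with frequencies in $[0,LN)$ satisfies
\[
f(x)=\frac1M\sum_{j=0}^{M-1}f(x_j)\psi(x-x_j),\qquad x_j=\frac{2\pi j}M .
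\]
We have $|\psi|\le M$. For $\delta\le|x|\le\pi$, we have $|\psi(x)|\le Me^{-mN\delta^2/8}\le Me^{-tN}$. Let $J$ index the points $x_j$ within distance $\delta$ of $2\pi A$, and let $\|f\|_2$ be the norm of the coefficient vector. By Cauchy--Schwarz, for $x\in2\pi A$,
\[
e^{2tN}|f(x)|^2\le M^2\Big(\frac{e^{2tN}}M\sum_{j\in J}|f(x_j)|^2+\|f\|_2^2\Big).
\]
The points indexed by $J$ are among the nodes of $V_{L+m}(S',T_N)$, for a set $S'\supset S_N$ with $|S'\setminus S_N|\le Cr(\delta N+1)$. Let $G_N$ be the matrix of Theorem \ref{thm:toep} for $B^{(L)}$. The last display and \eqref{eq:copies} give
\[
\det(I+G_N)\le(1+M^2)^{LN}\det\big(I+e^{2tN}U_{S',T_N}^*U_{S',T_N}\big)^{L+m}.
\]
By Theorem \ref{thm:toep},
\[
\E(A,B^{(L)},t)\le(L+m)\big(\liminf\Lambda_N(t)+Cr\delta t\big).
\]
The result follows because $\liminf\Lambda_N(t)\le2t$ and $m/L\le(8t+2)L^{-1/3}$.
\end{proof}

Letting $L\to\infty$, we see that the limit in \eqref{eq:Lambda} exists, that it equals the infimum, and that
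\begin{equation}\label{eq:conv}
\Lambda_N(t)\to\Lambda_{A,B}(t).
\end{equation}
It follows that $\Lambda_{A,B}=\Lambda_{B,A}$, and that
\begin{equation}\label{eq:lip}
|\Lambda_{A,B}(t)-\Lambda_{A',B'}(t)|\le2t\big(|A\triangle A'|+|B\triangle B'|\big).
\end{equation}

\subsection{A bound for finite $N$}

So far, a positive proportion of the singular values could still be smaller than every exponential. To exclude this, we show that a single finite matrix gives a lower bound on the limit, with an error that is only logarithmic in $t$.

\begin{proposition}\label{prop:finite}
Let $N\ge2$, and let $S,T\subset\{0,\dots,N-1\}$ be arbitrary nonempty sets. Put $A=(S+[0,1))/N$ and $B=(T+[0,1))/N$. Then, for every $t\ge0$,
\[
\log\det\big(I+e^{2tN}U_{S,T}^*U_{S,T}\big)\le N^2\Lambda_{A,B}(t)+CN\log(N+t).
\]
\end{proposition}

\begin{proof}
Let $L=\lceil(N+t)^{15}\rceil$. By Lemma \ref{lem:grid} with $r\le N$, there is an admissible $u$ for $(A,B^{(L)},t)$ with
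\[
\frac1{4\pi}\int|\nabla(u-u_\infty)|^2\le L\big(\Lambda_{A,B}(t)+CN^{-2}\big).
\]
The endpoints of $NB^{(L)}$ are integers, so $H=e^{2Nu}$ is a metric, and
\[
W_0(H)\le2\pi L\big(N^2\Lambda_{A,B}(t)+C\big).
\]
We have $n\le2NL$, $|\nabla u_\infty|^2\le nL^2$, and $\Lambda_{A,B}(t)\le2t$. Hence $E=\int_{|y|\le1}|\nabla H|^2$ is at most $(N+t)^C$.

Let $w=(NL(1+E))^{-1}$. For $0\le\phi<2\pi/(NL)$, the nodes $x_i$ of $V_L(S,T)$ lie in $2\pi A$. The mean of $\sum_iE_i$ over these $\phi$ is at most $wNLE/\pi\le1$. Fix $\phi$ with $\sum_iE_i\le1$. Apply Lemma \ref{lem:upper} with $P_i=2tN-\log n$ and $\nu_i=e^{2tN}/(NLM)$. Then $\xi\le4\pi e^{15}n/(wM)$. So we can choose $1\le M\le(N+t)^C$ such that $\xi\sqrt E+\xi^2\le1$. By \eqref{eq:copies},
\[
\log\det\big(I+M^{-1}e^{2tN}U_{S,T}^*U_{S,T}\big)\le N^2\Lambda_{A,B}(t)+C .
\]
Removing the factor $M^{-1}$ adds at most $N\log M$.
\end{proof}

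\begin{proof}[Proof of Theorem \ref{thm:sv}]
We have already proved \eqref{eq:Lambda}. Write the singular values of $U_{S_N,T_N}$ as $e^{-Nt_k}$, with $t_k\in[0,\infty]$. Then
\[
\Lambda_N(t)=\frac2N\sum_k(t-t_k)_++O(1/N).
\]
By \eqref{eq:conv}, $\Lambda_{A,B}$ is a limit of convex functions. So it is convex, and at each $t>0$ where it is differentiable, $N^{-1}\#\{k:t_k\le s_N\}\to\frac12\Lambda_{A,B}'(t)$ for every sequence $s_N\to t$. This proves the counting formula, and the same argument applies after changing $o(N)$ rows and columns. It also shows that $\frac12\Lambda_{A,B}'\le\min(|A|,|B|)$.

Now fix a large prime $N$, and let $A'$ and $B'$ be the sets attached to $S_N$ and $T_N$ in Proposition \ref{prop:finite}. By Chebotar\"ev's theorem, $U_{S_N,T_N}$ has rank $\min(|S_N|,|T_N|)$. Divide the inequality of that proposition by $tN^2$ and let $t\to\infty$. This gives
\[
\lim_{t\to\infty}\frac{\Lambda_{A',B'}(t)}t\ge2\min(|A'|,|B'|).
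\]
As the prime $N$ grows, $|A\triangle A'|$ and $|B\triangle B'|$ tend to zero. By \eqref{eq:lip}, the same inequality holds for $(A,B)$. Convexity then gives the limit of $\Lambda_{A,B}'$.
\end{proof}

\subsection{The smallest singular value}

Theorem \ref{thm:sv} does not see individual singular values. The next lemma shows that one small singular value produces many in a slightly larger matrix.

\begin{lemma}\label{lem:many}
Let $0<\delta<1$ and $m=\lfloor\delta N\rfloor$. Suppose that the complement of $S$ contains $m$ cyclically consecutive indices, and that $S'=S+\{0,\dots,m\}\pmod N$ has at most $|T|$ elements. Then $U_{S',T}$ has at least $m+1$ singular values that are at most
\[
\sqrt N\,(3e/\delta)^{\delta N}\,\sigma_{\min}(U_{S,T}).
\]
\end{lemma}

\begin{proof}
After a cyclic shift, $S\subset[0,N-m)$. Identify vectors with polynomials, so that $U^T$ is evaluation at the roots of unity, divided by $\sqrt N$. Let $f$ be a polynomial with coefficients supported on $S$ that attains $\sigma_{\min}(U_{S,T})$. Let $g\ne0$ have degree at most $m$, leading coefficient $g_0$, and roots $\zeta_i$. Write $\|\cdot\|_\infty$ for the maximum on the unit circle, and let $|f|$ attain its maximum at $\zeta_*$.

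On the circle $|\zeta-\zeta_*|=\delta$, the mean of $\log|f|$ is at least $\log\|f\|_\infty$. The mean of $\log|g|$ is
\[
\log|g_0|+\sum_i\log\max(\delta,|\zeta_*-\zeta_i|)\ge\log|g_0|+\sum_i\log\frac{\delta(1+|\zeta_i|)}3\ge\log\|g\|_\infty-m\log\frac3\delta .
\]
On the same circle, $|fg|\le(1+\delta)^N\|fg\|_\infty$. Therefore
\[
\|f\|_2\|g\|_\infty\le\|f\|_\infty\|g\|_\infty\le(3e/\delta)^{\delta N}\sqrt N\,\|fg\|_2 .
\]
The products $fg$ form a space of dimension $m+1$, and their coefficients are supported on $S'$. They satisfy
\[
\|(U_{S',T})^T(fg)\|_2\le\sigma_{\min}(U_{S,T})\,\|f\|_2\|g\|_\infty .
\]
The min-max principle completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
By symmetry, assume that $|A|<|B|$. The norm of a submatrix of $U$ lies in $[N^{-1/2},1]$, so it suffices to study
\[
\rho_N(A)=-N^{-1}\log\sigma_{\min}(U_{S_N,T_N})\in[0,\infty].
\]
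By Theorem \ref{thm:sv}, for every $0<t<\rho(A,B)$ a positive proportion of the singular values lie below $e^{-tN}$. Hence $\rho(A,B)\le\liminf\rho_N(A)$. Also, while $|S|\le|T|$, enlarging $S$ cannot decrease the number of singular values below a given threshold. So $\rho(A,B)$ is nondecreasing in $A$ while $|A|<|B|$.

Let $A_\delta=A+[0,\delta]\pmod1$, with $\delta>0$ small. Suppose that
\[
0<t<\limsup\rho_N(A)-\delta\log(3e/\delta),
\]
and that $\Lambda_{A_\delta,B}$ is differentiable at $t$. By Lemma \ref{lem:many} and Theorem \ref{thm:sv},
\[
\tfrac12\Lambda_{A_\delta,B}'(t)\le|A_\delta|-\delta .
\]
The left side tends to $|A_\delta|$ as $t\to\infty$. Thus $\limsup\rho_N(A)$ is finite, and in particular the rank is full for large $N$. We have also shown that
\begin{equation}\label{eq:sandwich}
\rho(A,B)\le\liminf\rho_N(A)\le\limsup\rho_N(A)\le\rho(A_\delta,B)+\delta\log(3e/\delta).
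\end{equation}

To prove positivity, choose an interval $A'$ whose closure lies in the interior of $A$, and a point $\alpha$ in the interior of $[0,1)\setminus B$. Let $m+1$ be the number of integers in $NA'$. The polynomial $\big((1+e^{-2\pi i\alpha}\zeta)/2\big)^m$ has maximum $1$ on the unit circle, and it is exponentially small at the nodes indexed by $T_N$. So $\liminf\rho_N(A')>0$. Applying \eqref{eq:sandwich} to $A'$ with $\delta$ small gives $\rho(A,B)\ge\rho(A'_\delta,B)>0$.

Finally, by \eqref{eq:sandwich}, $\rho_N(A)\to\rho(A,B)$ whenever $\rho(A_\delta,B)\to\rho(A,B)$ as $\delta\downarrow0$. By \eqref{eq:lip}, $\rho$ is a Borel function of the endpoints. Ignoring a null set, we may assume that all endpoints lie in $(0,1)$. Passing from $A$ to $A_\delta$ then moves all right endpoints of $A$ by $\delta$, which is a fixed direction in the space of endpoints. Along each line in this direction, $\rho$ is monotone on the region $|A|<|B|$, and so it has only countably many discontinuities there. By Fubini's theorem, the exceptional endpoints form a null set.
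\end{proof}

\end{document}
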